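# The Hardness of KL-Optimal Diagonal Preconditioning in the Ornstein–Uhlenbeck Model of SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent (SGD) with constant learning rates can be tuned so that its stationary distribution approximates a posterior. Mandt, Hoffman and Blei model this algorithm as an Ornstein–Uhlenbeck process and give a formula for the diagonal preconditioner that minimizes the Kullback–Leibler divergence. Working in their model, with a positive definite Hessian and noise covariance, we show that the formula is not optimal and determine how far it can be improved. The answer depends on the condition number $\kappa$ of the noise covariance relative to the Hessian. A sharp matrix inequality shows that the formula is within a factor $(1+\kappa)^2/(4\kappa)$ of the optimum in every dimension. Already in two dimensions it can lose a factor $\kappa/16$, as can every rule that uses only the noise covariance. Our main result is that, for large $\kappa$, approximating the optimum within a small constant times $\kappa$ is NP-hard, even when both matrices are known and commute. Unless P = NP, the best approximation ratio attainable in polynomial time is therefore of order $\kappa$.

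## 1 Introduction

When its learning rate is held fixed, SGD settles into a stationary distribution around a minimum of the loss. Mandt, Hoffman and Blei (2016), henceforth MHB, proposed to use these distributions as a variational family. They approximate SGD by an Ornstein–Uhlenbeck (OU) process and choose its parameters to minimize the Kullback–Leibler (KL) divergence to the posterior.

They give three prescriptions: a scalar learning rate, a full preconditioning matrix, and a diagonal one. The diagonal case matters because full matrices are too expensive in high dimensions. For this case, their Corollary 1 makes each coordinate's learning rate inversely proportional to its gradient noise variance. The journal version repeats the claim that this choice is KL-optimal (Mandt et al., 2017).

The scalar and full-matrix prescriptions are indeed optimal. The diagonal one minimizes only an upper bound on the divergence. The difference is an entropy term that appears when the preconditioned Hessian and noise covariance do not commute. Well-chosen unequal learning rates can use this term to remove almost all of the error. We show that finding such rates is as hard as finding an exact cover of a set.

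All our results concern the OU model with positive definite Hessian $A$ and noise covariance $C$. Let $\kappa$ be the ratio of the largest to the smallest eigenvalue of $A^{-1}C$, and let $D$ be the dimension. We contribute three results.

- **A guarantee.** For every symmetric positive definite preconditioner, the upper bound exceeds the true divergence by a factor of at most $(1+\kappa)^2/(4\kappa)$. This constant is sharp. The MHB formula is consequently within the same factor of the best diagonal preconditioner.

- **An unconditional lower bound.** For every $\kappa>1$, any deterministic rule that chooses a diagonal preconditioner from $C$ alone has worst-case ratio greater than $\max(1,\kappa/16)$, even for $D=2$.

- **A computational lower bound of matching order.** There is an absolute constant $c>0$ such that, for every integer $\kappa>1/c$, it is NP-hard to tell whether some diagonal preconditioner has divergence at most $D/\kappa$ or all have divergence at least $cD$.

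Section 2 sets up the model and identifies the missing term. Section 3 proves the three results, and Section 4 gives concrete examples. Section 5 discusses earlier work.

## 2 The Continuous-Time Model

### 2.1 Problem setup

Let $\mathcal L(\theta)$, $\theta\in\mathbb R^D$, be the negative log-joint density of a model divided by the number $N$ of observations. Let $\hat g_S$ be its stochastic gradient on a minibatch of size $S$. We write the update as
$$\theta(t+1)=\theta(t)-\tfrac{2S}{N}H\,\hat g_S(\theta(t)),$$
where $H$ is symmetric positive definite. The prefactor loses no generality, since any learning rate can be absorbed into $H$. We adopt the modeling assumptions of MHB in the following form.

**Assumption 1.** The loss is $\frac12\theta^\top A\theta$ with $A\succ0$. Thus the posterior is $\mathcal N(0,A^{-1}/N)$.

**Assumption 2.** The gradient noise is Gaussian with constant covariance $C/S$, where $C\succ0$.

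**Assumption 3.** The iteration is replaced by its continuous-time limit,
$$d\theta=-\tfrac{2S}{N}HA\theta\,dt+\tfrac{2\sqrt S}{N}HC^{1/2}\,dW .$$

### 2.2 The divergence and its surrogate

The stationary distribution is $\mathcal N(0,\Sigma/N)$, where $\Sigma\succ0$ is the unique solution of $HA\Sigma+\Sigma AH=2HCH$. With $P=H^{-1}$, this equation reads
$$A\Sigma P+P\Sigma A=2C. \tag{1}$$
Let $x_1,\dots,x_D$ be the eigenvalues of $X=A^{1/2}\Sigma A^{1/2}$, and put $\psi(x)=x-1-\log x$. The divergence from the stationary distribution to the posterior is
$$\mathrm{KL}(H)=\tfrac12\big(\operatorname{Tr}(A\Sigma)-\log\det(A\Sigma)-D\big)=\tfrac12\sum_i\psi(x_i).$$
We study
$$\mathrm{OPT}=\inf\{\mathrm{KL}(H): H\succ0\text{ diagonal}\}.$$

Define the *mismatch* of an instance $(A,C)$ and its Kantorovich constant by
$$\kappa=\frac{\lambda_{\max}(A^{-1}C)}{\lambda_{\min}(A^{-1}C)},\qquad L(\kappa)=\frac{(1+\kappa)^2}{4\kappa}.$$
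In a regular, correctly specified model, $A$ and $C$ both approach the Fisher information. So $\kappa$ is a measure of misspecification.

We also need a surrogate objective that does not involve $A$:
$$U(H)=\tfrac12\big(\operatorname{Tr}(HC)-\log\det(HC)-D\big).$$
Its minimizer over diagonal matrices is $H^\circ_{kk}=1/C_{kk}$. This is the MHB formula in our normalization.

**Lemma 1 (the missing term).** *The matrix $\Omega=A\Sigma P-C$ is skew-symmetric, and*
$$U(H)-\mathrm{KL}(H)=\tfrac12\log\frac{\det(C+\Omega)}{\det C}\ \ge\ 0. \tag{2}$$
*For $D=2$,*
$$\mathrm{KL}(H)=U(H)-\tfrac12\log\Big(1+\frac{\omega^2}{\det C}\Big),\qquad \omega=\frac{(AHC-CHA)_{12}}{\operatorname{Tr}(HA)}. \tag{3}$$

Skew-symmetry is a restatement of Eq. 1. Since $A\Sigma=(C+\Omega)H$ and $\operatorname{Tr}(\Omega H)=0$, the trace terms of $U$ and $\mathrm{KL}$ agree. This gives the identity in Eq. 2. The nonzero eigenvalues of $C^{-1/2}\Omega C^{-1/2}$ come in pairs $\pm i\mu$, and each pair contributes $1+\mu^2\ge1$ to the ratio of determinants.

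For $D=2$, write $\Omega=\omega R$ with $R=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$. The matrix $A\Sigma A=(C+\omega R)HA$ is symmetric, so
$$AHC-CHA=\omega(RHA+AHR)=\omega\operatorname{Tr}(HA)\,R.$$
Finally, $\det(C+\omega R)=\det C+\omega^2$. ∎

The derivation in Mandt et al. (2017) treats $Q=\Sigma H^{-1}$ as independent of $H$. But Eq. 1 pins only the symmetric part of $AQ$ to $C$, and the skew part $\Omega$ varies with $H$. This does not affect the scalar learning rate, because $\Omega$ is unchanged when $H$ is rescaled. Nor does it affect the full preconditioner, because $U(C^{-1})=0$.

## 3 The Limits of Diagonal Preconditioning

### 3.1 What the surrogate guarantees

We first bound the missing term by a multiple of the true divergence.

**Theorem 1 (sharp comparison).** *Under Assumptions 1–3, every symmetric $H\succ0$ satisfies*
$$\mathrm{KL}(H)\le U(H)\le L(\kappa)\,\mathrm{KL}(H).$$
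*No constant smaller than $L(\kappa)$ is valid for all instances of mismatch at most $\kappa$, even with $D=2$ and $H=I$.*

The first inequality is Lemma 1. For the second, the idea is to solve Eq. 1 for the preconditioner in terms of the covariance. Put $G=A^{-1/2}CA^{-1/2}$ and $\tilde P=A^{-1/2}PA^{-1/2}$. Then $G$ has condition number $\kappa$, and Eq. 1 becomes $X\tilde P+\tilde PX=2G$. In an orthonormal eigenbasis of $X$, this says
$$X^{1/2}\tilde PX^{1/2}=K\circ G,\qquad K_{ij}=\frac{2\sqrt{x_ix_j}}{x_i+x_j}\in(0,1],$$
where $\circ$ is the entrywise product.

Let $w_{ij}=|G_{ij}(G^{-1})_{ij}|$. Using Eq. 2, the concavity of $\log\det$, and $K_{ii}=1$, we obtain
$$
\begin{aligned}
2\big(U(H)-\mathrm{KL}(H)\big)&=\log\det(K\circ G)-\log\det G\\
&\le\operatorname{Tr}\big(G^{-1}(K\circ G-G)\big)\le\sum_{i\ne j}w_{ij}(1-K_{ij}).
\end{aligned}\tag{4}
$$
We bound the two factors in this sum separately. Direct calculation gives
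$$\psi(x_i)+\psi(x_j)=2\psi\Big(\frac{x_i+x_j}2\Big)-2\log K_{ij}\ \ge\ 2(1-K_{ij}). \tag{5}$$
Next, a symmetric matrix $M$ with spectrum in $[a,b]$ satisfies
$$\sum_{j\ne i}M_{ij}^2\le\big\|(M-\tfrac{a+b}2I)e_i\big\|^2\le\tfrac14(b-a)^2 .$$
Let $a$ and $b$ be the extreme eigenvalues of $G$, and apply this estimate to $G$ and to $G^{-1}$. By Cauchy–Schwarz,
$$\sum_{j\ne i}w_{ij}\le\frac{b-a}{2}\cdot\frac{a^{-1}-b^{-1}}{2}=L(\kappa)-1. \tag{6}$$
Since $w_{ij}=w_{ji}$, Eqs. 4–6 give
$$2(U-\mathrm{KL})\le\sum_i\psi(x_i)\sum_{j\ne i}w_{ij}\le2(L(\kappa)-1)\,\mathrm{KL}.$$

Sharpness is clear for $\kappa=1$. Otherwise fix $1<a<\kappa$ and take
$$A=\operatorname{diag}(1,a),\qquad C=C_\rho:=\begin{pmatrix}1&\rho\\\rho&1\end{pmatrix},\qquad H=I.$$
The mismatch is below $\kappa$ for small $\rho$. Eq. 3 gives $U=-\frac12\log(1-\rho^2)$ and $\mathrm{KL}=-\frac12\log(1-\rho^2/L(a))$. Let $\rho\to0$ and then $a\to\kappa$. ∎

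**Corollary 1.** *Under Assumptions 1–3, if $H'$ minimizes $U$ over any family $\mathcal H$ of symmetric positive definite matrices, then $\mathrm{KL}(H')\le L(\kappa)\inf_{H\in\mathcal H}\mathrm{KL}(H)$. In particular,*
$$\mathrm{OPT}\le \mathrm{KL}(H^\circ)\le\tfrac12\log\frac{\prod_kC_{kk}}{\det C}\le L(\kappa)\,\mathrm{OPT}.$$

This follows from $\mathrm{KL}(H')\le U(H')\le U(H)\le L(\kappa)\mathrm{KL}(H)$. ∎

Thus the MHB formula is optimal when $C\propto A$, and it is within a factor $9/8$ of optimal when $\kappa\le2$. The corollary also covers block-diagonal and Kronecker-factored families. It requires no bound on the dimension or on the separate condition numbers of $A$ and $C$.

### 3.2 Rules that use only the noise

The MHB formula and the square-root preconditioner in their appendix are functions of $C$ alone. Every such rule must lose a factor of order $\kappa$.

**Theorem 2 (noise-only rules).** *Under Assumptions 1–3, fix $\kappa>1$ and any map $C\mapsto H(C)$ into positive diagonal matrices. Over two-dimensional instances of mismatch at most $\kappa$,*
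$$\sup_{(A,C)}\frac{\mathrm{KL}(H(C))}{\mathrm{OPT}}\ \ge\ L(L(\kappa))\ >\ \max(1,\kappa/16).$$

For the proof, we pair one noise covariance with two Hessians that call for opposite corrections. Fix $1<a<\kappa$, take $C=C_\rho$, and let
$$A_\pm=\frac{a+1}2I+\frac{a-1}{2\sqrt2}\begin{pmatrix}\pm1&1\\1&\mp1\end{pmatrix}.$$
Both Hessians have eigenvalues $1$ and $a$, so the mismatch is below $\kappa$ for small $\rho>0$. Corollary 1 shows that $\mathrm{OPT}>0$.

Write any diagonal $H$ as $\operatorname{diag}(h_1,h_2)$ with $h_1=1+\rho(s+t)$ and $h_2=1+\rho(s-t)$. Then
$$U(H)=\tfrac12\big(\psi(h_1)+\psi(h_2)-\log(1-\rho^2)\big). \tag{7}$$
Put $b=\frac12\big(\frac{a-1}{a+1}\big)^2$. Uniformly over bounded $(s,t)$, we have $\omega=\rho\sqrt b\,(\pm1-t)+O(\rho^2)$ in Eq. 3. Hence
$$\mathrm{KL}_\pm(H)=\tfrac{\rho^2}2\big[s^2+(1-b)(1+t^2)\pm2bt\big]+O(\rho^3). \tag{8}$$
Choosing $s=0$ and $t=\mp b/(1-b)$ shows that, for either sign,
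$$\mathrm{OPT}\le\frac{\rho^2}2\cdot\frac{1-2b}{1-b}+O(\rho^3).$$

Now let $(s_\rho,t_\rho)$ describe $H(C_\rho)$ along a sequence $\rho\to0$. If this sequence is unbounded, then $U/\rho^2$ is unbounded by Eq. 7. By Theorem 1, so is $\mathrm{KL}/\mathrm{OPT}$. If the sequence is bounded, the bracket in Eq. 8 is at least $1-b$ for one of the two signs. The supremum is then at least
$$\frac{(1-b)^2}{1-2b}=L(L(a)),$$
where we used $1-2b=1/L(a)$. Let $a\to\kappa$, and note that $L(x)>\max(1,x/4)$ for $x>1$. ∎

### 3.3 Algorithms that know both matrices

One might hope to close this gap by estimating the Hessian. Our main theorem shows that, in the worst case, even exact knowledge of it does not suffice.

**Theorem 3 (hardness).** *There is an absolute constant $c\in(0,1/6)$ such that the following holds under Assumptions 1–3 for every integer $\kappa>1/c$. Given commuting rational matrices $A$ and $C$ of mismatch $\kappa$, with spectra $\{1,\kappa/2\}$ and $\{1,2\}$ respectively, it is NP-hard to distinguish*
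$$\mathrm{OPT}\le D/\kappa\qquad\text{from}\qquad\mathrm{OPT}\ge cD.$$
*The same holds when $\kappa=2^D$.*

A *matching* is a collection of pairwise disjoint sets. We reduce from the following form of a theorem of Petrank (1994). Appendix A derives it from the published statement.

**Lemma 2 (gap exact cover).** *There is a constant $\gamma\in(0,1)$ for which the following problem is NP-hard. The input is a family $\mathcal T$ of distinct triples in $\{1,\dots,n\}$, with every element in exactly three triples. The task is to distinguish the case that some matching covers all elements from the case that every matching leaves at least $\gamma n$ elements uncovered.*

The proof of Theorem 3 turns $\mathcal T$ into a list of vectors, one per coordinate of $\theta$. An exact cover yields an orthonormal basis within this list. Slowing down the corresponding coordinates makes SGD nearly exact. Conversely, every accurate preconditioner reveals a nearly exact cover.

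**The construction.** Let $\delta_\alpha$ denote the standard basis vectors of $\mathbb R^n$. For $T\in\mathcal T$ and $\alpha\in T$, define
$$u_{T,\alpha}=\delta_\alpha-\tfrac23\sum_{\beta\in T}\delta_\beta .$$
Its nonzero entries are $\frac13,-\frac23,-\frac23$. We use two properties of these vectors.

1. The three vectors of a triple $T$ form an orthonormal basis of $\mathbb R^T$.
2. Vectors $u,u'$ from distinct intersecting triples satisfy $|\langle u,u'\rangle|\ge\frac19$. Indeed, $9\langle u,u'\rangle$ lies in $\{1,-2,4\}$ if the triples share one element, and in $\{5,-4,2,8\}$ if they share two.

There are $n$ triples and hence $3n$ vectors. List each vector twice to obtain $u_1,\dots,u_D$ with $D=6n$. We call the two coordinates carrying the same $u_{T,\alpha}$ a *pair*, so each triple owns three pairs.

Let $V\in\mathbb R^{D\times n}$ have rows $u_i^\top/\sqrt6$. Property 1 and the degree condition give $V^\top V=I$. Thus $\Pi=VV^\top$ is an orthogonal projection of rank $n$, with rational entries $\Pi_{ij}=\langle u_i,u_j\rangle/6$. Put $\Pi^\perp=I-\Pi$ and $a=\kappa/2$, and set
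$$A=\Pi+a\,\Pi^\perp,\qquad C=I+\Pi. \tag{9}$$
The eigenvalues of $A^{-1}C$ are $2$ and $1/a$, so the mismatch is $\kappa$. The construction takes time polynomial in $n$ and $\log\kappa$.

**An exact cover gives a small divergence.** The $n$ vectors belonging to an exact cover are orthonormal. Choose one coordinate from each of their pairs, and call the resulting set $J$. Set $H_{jj}=1/7$ for $j\in J$, and $H_{jj}=1$ otherwise.

For distinct $j,k\in J$ we have $\Pi_{jk}=0$, while $\Pi_{jj}=1/6$. The $n$ planes $\operatorname{span}(e_j,\Pi e_j)$, $j\in J$, are therefore mutually orthogonal and invariant under both $\Pi$ and $H$. The vectors $\Pi e_j$ span the range of $\Pi$. So on the orthogonal complement of the planes we have $H=C=I$ and $A=aI$.

By uniqueness, $\Sigma$ respects this decomposition. The divergence is a sum over the blocks, and the complement contributes zero. In each plane, take the basis formed by $e_j$ and the unit vector along $\Pi e_j-e_j/6$. The second vector vanishes on $J$, so in this basis
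$$H=\begin{pmatrix}1/7&0\\0&1\end{pmatrix},\qquad\Pi=\frac16\begin{pmatrix}1&\sqrt5\\\sqrt5&5\end{pmatrix}.$$
Within the plane,
$$\operatorname{Tr}(HC)=2,\quad\det C=2,\quad\operatorname{Tr}(HA)=\tfrac{\kappa+6}7,\quad AHC-CHA=(\kappa-1)(H\Pi-\Pi H).$$
Thus $U=\frac12\log\frac72$ and $\omega=-\sqrt5\,y$, where $y=\frac{\kappa-1}{\kappa+6}$. Eq. 3 and the concavity of the logarithm give, for $\kappa\ge6$,
$$\mathrm{KL}(H)=-\frac n2\log\frac{2+5y^2}7\le\frac{5n}7\log\frac1y\le\frac{5n}{\kappa-1}\le\frac D\kappa. \tag{10}$$

**Two identities for an arbitrary preconditioner.** Now let $H=\operatorname{diag}(h_i)$ be any positive diagonal matrix. Put $p_i=1/h_i$ and $\Delta=X-I$. We decompose $A\Sigma-I=A^{1/2}\Delta A^{-1/2}$ as $F+Z$, where
$$F=\Pi\Delta(\Pi+a^{-1/2}\Pi^\perp)+\Pi^\perp\Delta\Pi^\perp,\qquad Z=a^{1/2}\,\Pi^\perp\Delta\Pi .$$
Write $\|\cdot\|_*$ for the sum of singular values. Since $a\ge1$, we have $\|F\|_*\le2\|\Delta\|_*$. The matrix $Z$ may be large, so we use test vectors that annihilate it.

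Eq. 1 has the two equivalent forms
$$(F+Z)P+P(F+Z)^\top=2(C-P),$$
$$H(F+Z)+(F+Z)^\top H=2(HCH-H).$$
If $\Pi w=w$, then $w^\top Z=0$. If $\Pi v=\Pi v'=0$, then $Zv=Zv'=0$. For such vectors,
$$w^\top(C-P)w=w^\top FPw, \tag{11}$$
$$v^\top(HCH-H)v'=\tfrac12\big((Hv)^\top Fv'+(Hv')^\top Fv\big). \tag{12}$$

**Reading a cover from the learning rates.** Call a pair $\{i,i'\}$ *split* if $|h_i-h_{i'}|>1/12$. Call a triple *active* if it owns a split pair.

For an element $\alpha$, let $\mathcal I_\alpha$ be the set of 18 coordinates owned by the three triples containing $\alpha$. Let $F_\alpha$ be the principal submatrix of $F$ on $\mathcal I_\alpha$. Call $\alpha$ *good* if $\|F_\alpha\|_{\rm op}\le\eta:=10^{-5}$, and *bad* otherwise.

We claim that every good element $\alpha$ lies in exactly one active triple. All test vectors below are supported on $\mathcal I_\alpha$. Because $H$ and $P$ are diagonal, Eqs. 11 and 12 then involve only $F_\alpha$.

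*Step 1: some rate is small, but none is tiny.* Take $w=V\delta_\alpha$. This unit vector lies in the range of $\Pi$, and $w_i^2\ge1/54$ on $\mathcal I_\alpha$. Put $m=w^\top Pw=\sum_iw_i^2p_i$. Then $p_i\le54m$ on $\mathcal I_\alpha$, so $\|Pw\|^2\le54m^2$. Since $w^\top Cw=2$, Eq. 11 yields
$$|2-m|\le8\eta m.$$
Hence $1.99<m<2.01$, and every $i\in\mathcal I_\alpha$ has $h_i\ge1/120$. Because $m$ is a weighted average of the $p_i$, some $i\in\mathcal I_\alpha$ has $h_i\le1/m<0.6$.

*Step 2: some triple is active.* For any pair $\{i,i'\}\subset\mathcal I_\alpha$, with common vector $u$, put
$$v=e_i-e_{i'},\qquad s=h_i+h_{i'},\qquad d=h_i-h_{i'}.$$
Then $\Pi v=0$, $V^\top Hv=d\,u/\sqrt6$, and $\|Hv\|^2=(s^2+d^2)/2\le s^2$. Apply Eq. 12 with $v'=v$ and divide by $s$:
$$\Big|\frac s2+\frac{2d^2}{3s}-1\Big|\le2\eta. \tag{13}$$
In particular, $s\le3$. Step 1 gives $s\ge1/60$. If the pair is not split, Eq. 13 therefore implies
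$$\min(h_i,h_{i'})=\frac s2-\frac{|d|}2\ge1-2\eta-\frac5{18}-\frac1{24}>0.6 .$$
So the pair containing the small rate from Step 1 is split.

*Step 3: at most one triple is active.* Take two pairs in $\mathcal I_\alpha$ owned by different triples, with associated quantities $(v,d,u)$ and $(v',d',u')$. The supports of $v$ and $v'$ are disjoint, so the left side of Eq. 12 equals $dd'\langle u,u'\rangle/6$. The right side has absolute value at most $3\sqrt2\,\eta<5\cdot10^{-5}$. If both pairs were split, property 2 would make the left side at least $1/7776>10^{-4}$ in absolute value. This contradiction proves the claim.

**No large matching means a large divergence.** Suppose that every matching leaves at least $\gamma n$ elements uncovered. By the claim, the active triples whose three elements are all good form a matching. Each element it misses is bad or shares a triple with a bad element. A bad element shares triples with at most six others, so at least $\gamma n/7$ elements are bad.

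Take a singular value decomposition $F=\sum_k\sigma_kf_kg_k^\top$. Each coordinate belongs to exactly three sets $\mathcal I_\alpha$, so Cauchy–Schwarz gives
$$\frac{\eta\gamma n}7\le\sum_\alpha\|F_\alpha\|_{\rm op}\le\sum_k\sigma_k\sum_\alpha\big\|f_k|_{\mathcal I_\alpha}\big\|\,\big\|g_k|_{\mathcal I_\alpha}\big\|\le3\|F\|_*\le6\|\Delta\|_* .$$
Thus $\|\Delta\|_*/D\ge\eta\gamma/252$. Finally, $\psi(x)\ge\psi(1+|x-1|)$ for $x>0$, and $\psi$ is convex and increasing on $[1,\infty)$. Jensen's inequality yields
$$\mathrm{KL}(H)\ge\frac D2\,\psi\Big(1+\frac{\|\Delta\|_*}D\Big)\ge cD,\qquad c:=\frac12\psi\Big(1+\frac{\eta\gamma}{252}\Big).$$
The constant $c$ is less than $1/6$ and depends on neither $H$ nor $\kappa$. Together with Eq. 10, this proves the theorem for fixed $\kappa$.

For $\kappa=2^D$ the reduction still takes polynomial time. Taking disjoint copies of $\mathcal T$ if necessary ensures that $2^D>1/c$. ∎

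**Corollary 2.** *Assume P ≠ NP and fix an integer $\kappa>1/c$. Under Assumptions 1–3, no polynomial-time algorithm returns, for every rational instance of mismatch $\kappa$, a rational diagonal $H\succ0$ with*
$$\mathrm{KL}(H)\le\tfrac c4\,(\kappa\cdot\mathrm{OPT}+D).$$

In the first case of Theorem 3, the output would have divergence at most $cD/2$. In the second case it would have divergence at least $cD$. Eq. 1 is a rational linear system, so we can evaluate $\mathrm{KL}(H)$ to within $cD/8$ in polynomial time and tell the cases apart. ∎

For these $\kappa$, Corollaries 1 and 2 place the best polynomial-time approximation ratio between $c\kappa/4$ and $L(\kappa)\le\kappa$, assuming P ≠ NP.

### 3.4 Consequences for stochastic gradient Fisher scoring

Stochastic gradient Fisher scoring (Ahn et al., 2012) adds independent Gaussian noise to the gradient before preconditioning. Fix its learning rate $\epsilon$ and the covariance $EE^\top$ of the added noise, and take $S=1$ as MHB do. After rescaling $H$, its OU covariance solves Eq. 1 with $C$ replaced by $\epsilon C+EE^\top$.

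The diagonal formula in MHB's Corollary 2 is $H^\circ$ for this total covariance. It therefore has the guarantee of our Corollary 1, with $\kappa$ computed from the total covariance. It is likewise not optimal in general. We do not address the joint optimization of $H$ and $E$.

## 4 Examples

### 4.1 Equal variances can require unequal rates

Take an isotropic posterior, $A=I$, and noise covariance $C_\rho$. The problem is symmetric in the two coordinates, and the MHB formula gives $H^\circ=I$. For $H=\operatorname{diag}(1+t,1-t)$, Eq. 3 gives
$$\mathrm{KL}(H)=-\tfrac12\log\big[(1-t^2)(1-\rho^2+\rho^2t^2)\big].$$
At $t=0$ this diverges as $\rho\to1$. At $t=1/\sqrt2$ it is at most $\log2$ for every $\rho$.

### 4.2 The hard instances arise in linear regression

Consider linear regression with a flat prior and unit-variance Gaussian likelihood. For each $i\le D$, include the four covariate–response observations
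$$\big(\sqrt{2D}\,\Pi e_i,\ \pm\sqrt2\big),\qquad\big(\sqrt{2Da}\,\Pi^\perp e_i,\ \pm a^{-1/2}\big).$$
The data set can be replicated to make $N$ arbitrarily large. The posterior is exactly Gaussian with mean zero. At the mode, the Hessian and the gradient covariance are the matrices in Eq. 9. The mismatch $\kappa$ is the ratio of the residual variances of the two groups of observations.

On these instances $H^\circ=\frac67I$. Since $A$ and $C$ commute, $\Omega=0$ at $H^\circ$, and
$$\mathrm{KL}(H^\circ)=\tfrac D{12}\big(6\log\tfrac76-\log2\big)\approx0.019\,D$$
for every $\kappa$. When $\mathcal T$ has an exact cover, the two rates $1$ and $1/7$ reduce this to at most $D/\kappa$. The difficulty lies in deciding which coordinates receive the smaller rate.

## 5 Related Work

**SGD as a sampler.** The model, the variational problem and the formula $H^\circ$ are due to Mandt et al. (2016, 2017), which are the closest earlier works. Diagonal truncation was proposed as a heuristic by Ahn et al. (2012). Negrea et al. (2022) prove that the OU process is a large-sample limit of preconditioned SGD, also under misspecification, and correct a different claim of Mandt et al. (2017), about iterate averaging. Liu et al. (2020) revisit the KL-optimal scalar learning rate in discrete time. We know of no earlier approximation ratio or hardness result for the diagonal KL problem.

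**Other criteria for preconditioning.** Minimizing a condition number over diagonal scalings is a tractable quasiconvex problem (Qu et al., 2022). Seyboldt et al. (2026) obtain a closed-form diagonal preconditioner for Hamiltonian Monte Carlo from a Fisher divergence. Hird and Livingstone (2023) show that the usual diagonal choice in MCMC can worsen conditioning. These works concern speed, whereas here the preconditioner determines which distribution is sampled. Vary et al. (2026) study how a mismatch between curvature and noise affects the generalization of preconditioned SGD.

**Matrix inequalities.** The inequality in Eq. 2 is that of Ostrowski and Taussky (1951). The constant $L(\kappa)$ is Kantorovich's, and it also governs the inefficiency of least squares (Bloomfield and Watson, 1975). Row-sum estimates for $G\circ G^{-1}$, similar to Eq. 6, are familiar in control theory (Nett and Manousiouthakis, 1987). Theorem 1 combines such an estimate with Eqs. 4 and 5 to compare the two divergences.

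**Computational complexity.** Several structured feedback design problems are NP-hard (Blondel and Tsitsiklis, 1997). Those results concern the existence of a stabilizing controller. In our problem every positive diagonal $H$ is stabilizing, and the difficulty comes from the shape of the stationary distribution. Our reduction starts from the gap theorem of Petrank (1994), and the padding in Appendix A follows Gonzalez (1985).

## 6 Conclusions

In the OU model with positive definite $A$ and $C$, inverse noise variances do not in general give the KL-optimal diagonal preconditioner. Their worst-case loss is a factor of order $\kappa$. No rule based on the noise alone has a smaller order of loss, and unless P = NP, neither does any polynomial-time algorithm.

The constant in Theorem 1 is exact, but the approximation ratios are determined only up to constant factors. The worst-case ratio of the MHB formula lies between $L(L(\kappa))$ and $L(\kappa)$. Our constant $c$ is very small, so the complexity of the problem at moderate mismatch remains open.

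## References

- S. Ahn, A. Korattikara and M. Welling (2012). Bayesian posterior sampling via stochastic gradient Fisher scoring. *ICML*.
- V. Blondel and J. Tsitsiklis (1997). NP-hardness of some linear control design problems. *SIAM J. Control Optim.* 35.
- P. Bloomfield and G. Watson (1975). The inefficiency of least squares. *Biometrika* 62.
- T. Gonzalez (1985). Clustering to minimize the maximum intercluster distance. *Theoret. Comput. Sci.* 38.
- M. Hird and S. Livingstone (2023). Quantifying the effectiveness of linear preconditioning in Markov chain Monte Carlo. arXiv:2312.04898.
- K. Liu, L. Ziyin and M. Ueda (2020). Noise and fluctuation of finite learning rate stochastic gradient descent. arXiv:2012.03636.
- S. Mandt, M. Hoffman and D. Blei (2016). A variational analysis of stochastic gradient algorithms. *ICML*. arXiv:1602.02666.
- S. Mandt, M. Hoffman and D. Blei (2017). Stochastic gradient descent as approximate Bayesian inference. *JMLR* 18. arXiv:1704.04289.
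- J. Negrea, J. Yang, H. Feng, D. Roy and J. Huggins (2022). Tuning stochastic gradient algorithms for statistical inference via large-sample asymptotics. arXiv:2207.12395.
- C. Nett and V. Manousiouthakis (1987). Euclidean condition and block relative gain: connections, conjectures, and clarifications. *IEEE Trans. Automat. Control* 32.
- A. Ostrowski and O. Taussky (1951). On the variation of the determinant of a positive definite matrix. *Indag. Math.* 13.
- E. Petrank (1994). The hardness of approximation: gap location. *Comput. Complexity* 4, 133–157.
- Z. Qu, W. Gao, O. Hinder, Y. Ye and Z. Zhou (2022). Optimal diagonal preconditioning. arXiv:2209.00809.
- A. Seyboldt, E. Carlson and B. Carpenter (2026). Preconditioning Hamiltonian Monte Carlo by minimizing Fisher divergence. arXiv:2603.18845.
- S. Vary, T. Farghly, I. Kuzborskij and P. Rebeschini (2026). On-average stability of multipass preconditioned SGD and effective dimension. arXiv:2603.11989.

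## Appendix A: Making the Triple System Regular

Petrank (1994) proves the following about three-dimensional matching with each element in at most three triples. For some $\gamma_0\in(0,1)$, it is NP-hard to distinguish instances on $n_0$ elements that have a perfect matching from those in which every matching leaves at least $\gamma_0n_0$ elements uncovered.

To obtain Lemma 2, list each element $\alpha$ exactly $3-\deg(\alpha)$ times. The length of this list is divisible by three and is at most $3n_0$. Cut it into groups $(\alpha_1,\alpha_2,\alpha_3)$, allowing repetitions within a group. For each group, add new elements $\beta_1,\beta_2,\beta_3$ and the four triples
$$\{\beta_1,\beta_2,\beta_3\},\quad\{\alpha_1,\beta_2,\beta_3\},\quad\{\beta_1,\alpha_2,\beta_3\},\quad\{\beta_1,\beta_2,\alpha_3\}.$$
All triples are distinct, every element now has degree three, and there are $n\le4n_0$ elements.

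A perfect matching of the original instance extends by taking the first triple of every group. Conversely, consider a matching of the new instance that leaves $k$ elements uncovered. It uses at most one triple from each group, since any two of them intersect. If that triple covers an original element, one new element of the group is left uncovered. Deleting all new triples therefore gives an original matching that misses at most $k$ original elements. In the negative case, $k\ge\gamma_0n_0\ge\gamma_0n/4$. Lemma 2 follows with $\gamma=\gamma_0/4$. ∎
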